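\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{VP}[definition]{Verification Problem}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sb}{\mathbb S^{n\times n}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\T}{\mathfrak S}
\numberwithin{equation}{section}

\begin{document}
\title{Indefinite contraction metrics and the computation of\\ structurally stable phase portraits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A contraction metric proves that a set lies in the basin of attraction of a single equilibrium. We show that the same tool describes the whole phase portrait, once the contraction inequality is written for the inverse of the metric and positive definiteness is dropped. For a $C^2$ vector field on a compact trapping region in $\R^n$, the resulting linear matrix inequality is solvable if and only if the system is structurally stable, by which we mean that it satisfies Axiom A and strong transversality. Any solution also provides a positively invariant neighbourhood of every exponentially stable equilibrium and periodic orbit.

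We compute a solution with Radial Basis Functions (RBF) and verify it by continuous piecewise affine (CPA) interpolation. For effectively given systems, this procedure terminates exactly in the structurally stable case, and it then yields an explicit shadowing constant. As a consequence, in every dimension, the number and indices of the basic sets of such a system and the connections between them can be computed exactly. All its basins of attraction, including those of strange attractors, can be computed with a guaranteed error in the Hausdorff distance.
\end{abstract}

\section{Introduction}

We study the autonomous differential equation
\begin{equation}\label{ode}
\dot x=f(x),\qquad f\in C^2(\R^n;\R^n),
\end{equation}
and write $S_tx$ for its solutions. Given a compact region that solutions cannot leave, one would like to know how many attractors it contains, what their basins of attraction are, and whether the answer survives a perturbation of $f$.

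Contraction metrics answer a part of this question. If a positive definite matrix function $M$ satisfies
\begin{equation}\label{primal}
F(M):=M'+Df^TM+M\,Df\prec0
\end{equation}
on a compact, connected, positively invariant set, then this set lies in the basin of one exponentially stable equilibrium. Here $'$ is the orbital derivative. Giesl and Wendland \cite{GW} approximate $M$ by RBF collocation. Giesl, Hafstein and Mehrabinezhad \cite{GHM} add a rigorous verification by CPA interpolation and prove that it succeeds on fine meshes; they treat periodic orbits in \cite{GHM2}.

The method of \cite{GHM} handles one attractor at a time. Its convergence theorem assumes that the collocation points already lie in the basin, and the positively invariant set comes from a separate computation. It also gives no bound on the part of the basin that has been missed. Some restriction is unavoidable here, since basins can be non-computable \cite{GZ} and global stability of polynomial systems is undecidable \cite{Korda,SLL}. On the positive side, Gra\c ca and Zhong \cite{GZ} proved that the basins of structurally stable \emph{planar} systems on a compact domain are computable.

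In this paper we treat structurally stable systems in every dimension. For $W=M^{-1}$, inequality \eqref{primal} becomes
\[
G(W):=W'-Df\,W-W\,Df^T\succ0 .
\]
We add a term that accounts for periodic orbits, and consider
\begin{equation}\label{dual}
G(W)+\rho\,ff^T\succeq I .
\end{equation}
The unknowns are a constant $\rho\ge0$ and a symmetric matrix function $W$, which \emph{may be indefinite or singular}. The problem is convex. On a compact region $K$ with smooth boundary, along which $f$ points inwards, we prove the following.
\begin{enumerate}
\item Inequality \eqref{dual} is solvable if and only if Axiom A and strong transversality hold in $K$. It is solvable with $\rho=0$ if and only if the system is Morse--Smale without periodic orbits (Theorem \ref{main}).
\item For any solution and an explicit $\mu\ge0$, the components of the set $\{W+\mu ff^T\succ0\}$ are positively invariant. They correspond one-to-one to the exponentially stable equilibria and periodic orbits, and they lie in their basins (Theorem \ref{cons}).
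\item For effectively given $f$ and $K$, an RBF--CPA procedure finds and verifies a solution whenever one exists (Theorem \ref{term}). One can then compute the basic sets, their indices, their connections and all basins, with guaranteed errors (Theorem \ref{portrait}).
\end{enumerate}

Several ingredients are known. With $W\succ0$, inequality \eqref{dual} is essentially the transverse contraction criterion of Manchester and Slotine \cite{MS}. Forni and Sepulchre \cite{FS} use indefinite matrices of fixed inertia; in our setting the inertia has to change along orbits. Ma\~n\'e \cite{Mane} characterized Axiom A with strong transversality for diffeomorphisms through the absence of bounded cotangent orbits; see Bronshtein \cite{Bron} for linear extensions and flows. Lewowicz \cite{Lew} and Mitropolsky, Samoilenko and Kulik \cite{MSK} relate such conditions to monotone, possibly degenerate, quadratic forms. A version of the first result for diffeomorphisms follows by combining these works, and our existence proof uses their construction. Osipenko \cite{Osi} gives a graph algorithm that tests the structural stability of diffeomorphisms. Lipschitz shadowing for structurally stable flows is due to Pilyugin \cite{Pil}, and its converse to Palmer, Pilyugin and Tikhomirov \cite{PPT}.

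What we add is one convex inequality for flows in which equilibria and other recurrent orbits coexist, an analysis of its inertia, and a shadowing constant that can be read off from a verified solution. Graph approximations of the global dynamics are well established \cite{KMV,Osi}. The shadowing constant tells us at which resolution their output is correct. To our knowledge, the resulting computability of all basins of structurally stable flows is new for $n\ge3$.

Section \ref{s:pre} fixes the notation. Section \ref{s:dyn} derives the consequences of \eqref{dual}, and Section \ref{s:ex} proves the converse. Section \ref{s:num} contains the RBF approximation and the CPA verification, which Section \ref{s:port} uses to compute the phase portrait. Section \ref{s:examples} gives two examples.

\section{Preliminaries}\label{s:pre}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms and $\Sb$ for the symmetric matrices. For compact $K\subset\R^n$, let $K_r$ be its closed $r$-neighbourhood and let $b\ge1$ bound $|f|$, $\|Df\|$ and $\|D^2f\|$ on $K_1$. Let $\Lambda$ be the compact set of points whose complete orbit lies in $K$.

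We call $K$ a \emph{trapping region} if it is a compact $n$-dimensional smooth submanifold with boundary and $f$ points strictly inwards on $\partial K$. Then $\Lambda$ lies in the interior of $K$ and attracts $K$.

Put $\Phi_t(x)=DS_t(x)$. Along a solution $x(t)$ we consider the variational and the adjoint equation,
\[
\dot v=Df(x(t))\,v,\qquad \dot\xi=-Df(x(t))^T\xi .
\]
They are solved by $v(t)=\Phi_tv(0)$ and $\xi(t)=\Phi_t^{-T}\xi(0)$, so $\xi\cdot v$ is constant. Since $f(x(t))$ solves the variational equation, $\xi\cdot f$ is constant too. Direct calculation gives
\begin{equation}\label{ident}
\frac{d}{dt}\,\xi^TW\xi=\xi^TG(W)\xi,\qquad G(ff^T)=0,\qquad F(W^{-1})=-W^{-1}G(W)W^{-1},
\end{equation}
the last identity holding where $W$ is invertible.

\begin{definition}[Indefinite dual metric]
An indefinite dual metric on $K$ is a pair $(W,\rho)$, with $W:K\to\Sb$ Lipschitz and $\rho\ge0$, such that \eqref{dual} holds for almost every $t$ along every solution $x(t)$ in $K$. Here $W'=\frac d{dt}W(x(t))$.
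\end{definition}

\begin{remark}[Finsler's lemma]\label{finsler}
Let $B(x)\in\Sb$ be continuous and positive definite on $f(x)^\perp$ for all $x$ in a compact set. Then $B+\rho ff^T\succ0$ on this set for large $\rho$, by compactness of the unit sphere.
\end{remark}

\begin{definition}[Chain classes]
Let $K$ be a trapping region. A $\delta$-chain is a sequence of at least two points $x_j\in K$, with times $t_j\in[1,2]$, such that $|S_{t_j}x_j-x_{j+1}|\le\delta$. A point is chain recurrent if for every $\delta>0$ a $\delta$-chain leads from it to itself. Two such points are in the same class if for every $\delta>0$ there are $\delta$-chains between them in both directions.
\end{definition}

The classes are compact, connected, invariant subsets of $\Lambda$. Every $\omega$-limit set of a point of $K$, and every $\alpha$-limit set of a point of $\Lambda$, lies in one class \cite{Conley,Hurley}. We denote the union of the classes by $\cR$. For a class $C$ we put
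\[
\cA(C)=\{x\in K:\omega(x)\subset C\}.
\]
These sets partition $K$. If $C$ is an attractor, then $\cA(C)$ is its basin in $K$. An orbit in $K$ whose $\alpha$-limit set lies in $C$ and whose $\omega$-limit set lies in $C'$ is a \emph{connection} from $C$ to $C'$. A connection gives $\delta$-chains from any point of $C$ to any point of $C'$, for all $\delta>0$.

A class is \emph{hyperbolic} in either of two cases. It may be a hyperbolic equilibrium. Or it contains no equilibrium and carries a continuous invariant splitting $E^s\oplus\R f\oplus E^u$, with uniform exponential contraction on $E^s$ and expansion on $E^u$. Its \emph{index} is $\dim E^u$.

\begin{definition}[Structural stability]\label{SS}
We call \eqref{ode} structurally stable in the trapping region $K$ if there are finitely many classes, all of them hyperbolic, and the weak stable and weak unstable manifolds of their orbits intersect transversally. The classes are then called basic sets.
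\end{definition}

This is Axiom A with strong transversality \cite{FrS}. On closed manifolds it is equivalent to the persistence of the phase portrait under $C^1$-small perturbations \cite{Rob,Hay}. We use it as the definition throughout. The next lemma is standard, cf.\ \cite{Bron,Mane}.

\begin{lemma}[Transversality and the adjoint equation]\label{trans}
Suppose that the trapping region $K$ contains finitely many classes, all hyperbolic. Then \eqref{ode} is structurally stable in $K$ if and only if
\begin{equation}\label{N}
\text{no orbit in $\Lambda$ carries an adjoint solution $\xi\ne0$ that is bounded on $\R$ with $\xi\cdot f=0$.}
\end{equation}
\end{lemma}

\begin{proof}
A point $x\in\Lambda$ is forward asymptotic to an orbit in a class \cite{FH}. Let $T^s$ be the tangent space at $x$ of the weak stable manifold of that orbit; it contains $f(x)$. By the roughness of exponential dichotomies \cite{Coppel}, the variational equation along $x$ has, for $t\ge0$, an invariant splitting $F^s\oplus F^c\oplus F^u$ with bounded projections. It contracts exponentially on $F^s$ and expands exponentially on $F^u$. Moreover $T^s=F^s\oplus F^c$, where $F^c=0$ if the class is an equilibrium and $F^c=\R f$ otherwise.

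Since $\xi\cdot v$ is constant, an adjoint solution that annihilates $T^s$ decays as $t\to\infty$, and one that is bounded for $t\ge0$ annihilates $F^s$. Thus $\xi$ is forward bounded with $\xi\cdot f=0$ exactly when $\xi(0)\perp T^s$. The same holds in backward time with the unstable tangent space $T^u$. Hence \eqref{N} says that $T^s+T^u=\R^n$ at every $x\in\Lambda$.
\end{proof}

\section{Consequences of the Dual Inequality}\label{s:dyn}

In this section $K$ is a trapping region and $(W,\rho)$ is an indefinite dual metric on $K$. Let $\beta\ge1$ bound $\|W\|$ and let $\ell\ge1$ be a Lipschitz constant of $W$. Put
\[
\varepsilon=\frac1{2\beta},\qquad \mu=2\beta\rho,\qquad W_\pm=W\pm\mu ff^T .
\]
Since $G(ff^T)=0$ and $\varepsilon\mu=\rho$, we have
\begin{equation}\label{pm}
G(W_\pm)\pm\varepsilon W_\pm=G(W)+\rho ff^T\pm\varepsilon W\succeq\tfrac12I .
\end{equation}
Let $m_\pm(x)$ be the number of negative eigenvalues of $W_\pm(x)$, and $\bar m_\pm(x)$ the number of non-positive ones. The following result is a nonlinear counterpart of the inertia theorem of Ostrowski and Schneider \cite{OS}.

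\begin{theorem}[Inertia]\label{inertia}
\begin{enumerate}
\item[(i)] $\bar m_\pm(S_tx)\le m_\pm(x)$ for all $x\in K$ and $t>0$.
\item[(ii)] On each class $C$, the matrices $W_\pm$ are invertible and $m_\pm$ are constant.
\item[(iii)] Each class is hyperbolic of index $m_+$. It is an equilibrium if $m_-=m_+$. Otherwise $m_-=m_++1$ and it contains no equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{ident} and \eqref{pm}, $e^{\pm\varepsilon t}\xi^TW_\pm\xi$ increases strictly along every non-zero adjoint solution. The matrix $W_\pm(x)$ is positive semi-definite on a subspace of dimension $n-m_\pm(x)$. Therefore $W_\pm(S_tx)$ is positive definite on its image under $\Phi_t^{-T}$.

(ii) Fix a sign and omit it. The set $\{m\le k\}$ is closed and $\{\bar m\le k\}$ is open in $K$. By (i), the compact set $\{S_tx:m(x)\le k,\ 1\le t\le2\}$ lies in $\{\bar m\le k\}$. Hence, for small $\delta$, every step of a $\delta$-chain satisfies $\bar m(x_{j+1})\le m(x_j)$. For $x,y\in C$ this gives
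\[
\bar m(y)\le m(x)\le\bar m(x)\le m(y)\le\bar m(y).
\]

(iii) Fix a sign and let $M=W_\pm^{-1}$ on $C$. For a solution $v$ of the variational equation along an orbit in $C$, put $u=e^{\mp\varepsilon t/2}v$ and $q=u^TMu$. By \eqref{ident} and \eqref{pm},
\begin{equation}\label{q}
\dot q=-(Mu)^T\big(G(W_\pm)\pm\varepsilon W_\pm\big)(Mu)\le-c_0|u|^2
\end{equation}
with a constant $c_0>0$.

Take a maximal negative subspace of $M$ at time $-T$, transport it to time $0$, and let $T\to\infty$ along a subsequence. We obtain a space $E^-_\pm$ of solutions, of dimension $m_\pm$, on which $q\le0$ at all times. In the same way there is a space $E^+_\pm$ of dimension $n-m_\pm$ on which $q\ge0$ at all times. Integrating \eqref{q} over $[t-1,t]$, respectively $[t,t+1]$, shows that $|q|$ is comparable to $|u|^2$ on both spaces. By \eqref{q} again, $u$ grows exponentially on $E^-_\pm$ and decays exponentially on $E^+_\pm$, with constants that are uniform on $C$. So the two spaces are complementary. They consist of the solutions for which $u$ is bounded in backward, respectively forward, time. Hence they are invariant, and the uniform constants make them continuous on $C$.

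Set $E^u=E^-_+$, $E^s=E^+_-$ and $E^c=E^+_+\cap E^-_-$. The characterization by boundedness gives $E^s\subset E^+_+$, $E^u\subset E^-_-$ and $f\in E^c$. Therefore
\[
\R^n=E^s\oplus E^c\oplus E^u,\qquad \dim E^u=m_+,\qquad\dim E^c=m_--m_+ .
\]
The solutions $v$ contract uniformly on $E^s$ and expand uniformly on $E^u$.

The difference $W_+-W_-=2\mu ff^T$ is positive semi-definite of rank at most one, so $m_--m_+\in\{0,1\}$. If $m_-=m_+$, then $f=0$ on $C$. Thus $C$ is a connected set of hyperbolic equilibria, that is, a point. If $m_-=m_++1$, then $W_+\ne W_-$ everywhere on $C$. Hence $f\ne0$ on $C$ and $E^c=\R f$.
\end{proof}

Next we show that $W$ controls all approximate solutions, including those that pass near equilibria or between different classes. By Gronwall's inequality, there are $r_0\in(0,\frac12]$ and $a\ge1$, computable from $b$, such that $(x,t)\mapsto S_tx$ is defined on $K_{r_0}\times[0,3]$ and has first and second derivatives bounded by $a$. Define
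\begin{equation}\label{const}
c=\tfrac12e^{-4b},\qquad \kappa=\frac{2a(\beta+\rho)}c,\qquad L=32a^3\kappa^4,\qquad
\delta_0=\min\Big\{\frac c\ell,\frac{r_0}L,\frac1{aL^2}\Big\}.
\end{equation}

\begin{lemma}[Shadowing with explicit constants]\label{shadow}
Let $(x_j,t_j)_{j\in J}$ be a $\delta$-chain, with $J=\mathbb N_0$ or $J=\mathbb Z$ and $\delta\le\delta_0$. Then there are $z_j\in\R^n$ and $\tau_j\in[\frac12,3]$ with
\[
z_{j+1}=S_{\tau_j}z_j,\qquad |z_j-x_j|\le L\delta .
\]
If only finitely many of the jumps $e_j=S_{t_j}x_j-x_{j+1}$ are non-zero, then also $|z_j-x_j|\to0$ as $|j|\to\infty$.
\end{lemma}

\begin{proof}
Put $A_j=\Phi_{t_j}(x_j)$, $f_j=f(S_{t_j}x_j)$ and $W_j=W(x_j)$.

\emph{Step 1: a discrete inequality.} Integrate \eqref{dual} over $[0,t_j]$ along the orbit of $x_j$, using the adjoint solution with final value $\xi$. Its initial value is $A_j^T\xi$, its norm is at least $e^{-2b}|\xi|$, and its product with $f$ equals $f_j\cdot\xi$. Replacing $W(S_{t_j}x_j)$ by $W_{j+1}$ costs at most $\ell\delta|\xi|^2\le c|\xi|^2$. Hence
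\begin{equation}\label{disc}
c|\xi|^2\le\xi^TW_{j+1}\xi-(A_j^T\xi)^TW_j(A_j^T\xi)+2\rho(f_j\cdot\xi)^2 .
\end{equation}

\emph{Step 2: a right inverse.} For square-summable sequences $u_j=(v_j,\theta_j)\in\R^n\times\R$ define
\[
(\mathsf Bu)_j=v_{j+1}-A_jv_j-\theta_jf_j .
\]
Then $\|\mathsf B\|\le2a$ and $(\mathsf B^*\xi)_j=(\eta_j,-f_j\cdot\xi_j)$, where $\eta_j=\xi_{j-1}-A_j^T\xi_j$ and $\xi_{-1}=0$ if $J=\mathbb N_0$. Sum \eqref{disc} with $\xi=\xi_j$ and shift the index in the first term:
\[
c\|\xi\|_2^2\le\sum_j\eta_j^TW_j(\xi_{j-1}+A_j^T\xi_j)+2\rho\sum_j(f_j\cdot\xi_j)^2
\le2a(\beta+\rho)\|\xi\|_2\|\mathsf B^*\xi\|_2 .
\]
So the block tridiagonal operator $\mathsf H=\mathsf B\mathsf B^*$ satisfies $\kappa^{-2}I\preceq\mathsf H\preceq4a^2I$.

The inverse of such an operator decays exponentially, cf.\ \cite{DMS}. Indeed, in the series
\[
\mathsf H^{-1}=\frac1{4a^2}\sum_{k\ge0}\Big(I-\frac{\mathsf H}{4a^2}\Big)^k
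\]
only the terms with $k\ge|i-j|$ contribute to the block $(i,j)$. This block therefore has norm at most $\kappa^2\vartheta^{|i-j|}$, where $\vartheta=1-(2a\kappa)^{-2}$. It follows that $\mathsf R=\mathsf B^*\mathsf H^{-1}$ is a right inverse of $\mathsf B$ on bounded sequences. Its norm there is at most $2a\cdot2\kappa^2/(1-\vartheta)=L/2$, and it preserves convergence to zero.

\emph{Step 3: the nonlinear equation.} With $z_j=x_j+v_j$ and $\tau_j=t_j+\theta_j$, the equations $z_{j+1}=S_{\tau_j}z_j$ read $\mathsf Bu=e+N(u)$. Here $N(u)_j$ is the first-order Taylor remainder of $(x,t)\mapsto S_tx$ at $(x_j,t_j)$. On the ball of radius $r=L\delta\le r_0$ in the supremum norm, $N(0)=0$ and $N$ has Lipschitz constant $ar$. Since $arL/2\le\frac12$, the map $u\mapsto\mathsf R(e+N(u))$ is a contraction of this ball into itself. Its fixed point is the required solution. If $e$ has finite support, the map preserves the closed set of sequences tending to zero.
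\end{proof}

\begin{corollary}[Connections]\label{conn}
If a $\delta_0$-chain leads from a class $C$ to a class $C'$, then there is a connection from $C$ to $C'$. Distinct classes have distance greater than $\delta_0$.
\end{corollary}

\begin{proof}
Extend the chain by true orbits, backwards in $C$ and forwards in $C'$, and apply Lemma \ref{shadow}. The shadowing orbit is backward asymptotic to $C$, so it lies in $K$, and it is forward asymptotic to $C'$.

If $x\in C$ and $y\in C'$ satisfy $|x-y|\le\delta_0$, then $(S_{-1}x,y)$ and $(S_{-1}y,x)$ are $\delta_0$-chains. They give connections in both directions, so $C=C'$.
\end{proof}

\begin{theorem}[Structural stability and basins]\label{cons}
If the trapping region $K$ carries an indefinite dual metric, then \eqref{ode} is structurally stable in $K$.

Each connected component of $\cP=\{x\in K:W_+(x)\succ0\}$ is positively invariant and contains exactly one class. This class is an exponentially stable equilibrium or periodic orbit, and the component lies in its basin. Every exponentially stable equilibrium or periodic orbit in $K$ lies in $\cP$.
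\end{theorem}

\begin{proof}
The classes are hyperbolic by Theorem \ref{inertia} and finite in number by Corollary \ref{conn}. Let $\xi$ be a bounded adjoint solution with $\xi\cdot f=0$ along an orbit in $\Lambda$. Then $Q=\xi^TW\xi$ is bounded and $\dot Q\ge|\xi|^2$, so $\xi$ is square integrable. Hence $Q$ tends to zero along sequences $t\to\pm\infty$. As $Q$ is monotone, $Q=0$ and $\xi=0$. Lemma \ref{trans} gives structural stability.

The set $\cP$ is open in $K$ and, by Theorem \ref{inertia}(i), positively invariant. The same is true of its components. For $x\in\cP$ we have $W_+\succeq0$ on $\omega(x)$. So the class containing $\omega(x)$ has index $0$ and lies in $\cP$, necessarily in the component of $x$.

A basic set is an equilibrium or contains a periodic orbit \cite{FH}. If its index is $0$, this equilibrium or orbit is exponentially stable and therefore is the whole class. The basins of these classes are open and disjoint, and they cover $\cP$. So each component meets only one of them. Conversely, an exponentially stable equilibrium or periodic orbit is a class of index $0$, and it lies in $\cP$ by Theorem \ref{inertia}.
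\end{proof}

\section{Existence of Indefinite Dual Metrics}\label{s:ex}

The construction of a solution needs no invariance of $K$.

\begin{proposition}[Construction]\label{construct}
Let $K$ be any compact set for which \eqref{N} holds. Then \eqref{dual} has a solution on $K$ with polynomial $W$. If \eqref{N} holds without the restriction $\xi\cdot f=0$, one can take $\rho=0$.
\end{proposition}

\begin{proof}
After changing $f$ outside $K_1$ we may assume that the flow is complete. We consider adjoint solutions along orbits in $\Lambda$ with $\xi\cdot f=0$. For the second claim we consider all adjoint solutions instead.

\emph{Step 1: uniform growth.} There is $T_0>0$ such that
\[
\max_{|t|\le T_0}|\xi(t)|\ge2|\xi(0)|
\]
for all these solutions. Otherwise a limit of normalized counterexamples would contradict \eqref{N}.

Let $\xi\ne0$ and $s(r)=\max_{|t|\le r}|\xi(t)|$. Applying the inequality at a maximizing time gives $s(r+T_0)\ge2s(r)$. Thus $s(kT_0)\ge2^k|\xi(0)|$, and this maximum is attained at a time with $|t|>(k-1)T_0$. Consequently
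\[
\max\{|\xi(kT_0)|,|\xi(-kT_0)|\}\ge e^{-bT_0}2^k|\xi(0)| .
\]
For $T=kT_0$ with $k$ large we obtain $|\xi(T)|^2+|\xi(-T)|^2\ge3|\xi(0)|^2$.

\emph{Step 2: a solution near $\Lambda$.} Define $W_0\in C^1(\R^n;\Sb)$ by
\[
\xi^TW_0(x)\xi=\int_0^T\big(|\xi(t)|^2-|\xi(-t)|^2\big)\,dt,\qquad \xi(t)=\Phi_t(x)^{-T}\xi .
\]
By \eqref{ident},
\[
\xi^TG(W_0)\xi=|\xi(T)|^2+|\xi(-T)|^2-2|\xi|^2 .
\]
Step 1 and Remark \ref{finsler} give $\rho\ge0$ such that $G(W_0)+\rho ff^T\succ0$ on $\Lambda$, and hence on an open set $U\supset\Lambda$. For the second claim, $\rho=0$ suffices.

\emph{Step 3: extension to $K$.} Let $y\in K\setminus U$. Then $S_\tau y\notin K$ for some $\tau\in\R$. Choose a smooth $\chi\ge0$ with $\chi(y)>0$, whose support is so small that its image under $S_\tau$ misses $K$. Define $Z_y\in C^1(\R^n;\Sb)$ by the oriented integral
\[
\xi^TZ_y(x)\xi=\int_{-\tau}^0\chi(S_tx)\,|\xi(t)|^2\,dt .
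\]
For $x\in K$ we have $\chi(S_{-\tau}x)=0$, and so $G(Z_y)(x)=\chi(x)I$.

By compactness, a finite sum $Z$ of such functions has $G(Z)\succeq0$ on $K$ and $G(Z)\succ0$ on $K\setminus U$. Then $G(W_0+\lambda Z)+\rho ff^T\succ0$ on $K$ for large $\lambda$. Approximate $W_0+\lambda Z$ in $C^1$ by a symmetric polynomial matrix, and multiply this matrix and $\rho$ by a large constant.
\end{proof}

\begin{theorem}[Characterization of structural stability]\label{main}
Let $f\in C^2(\R^n;\R^n)$ and let $K$ be a trapping region. The following are equivalent.
\begin{enumerate}
\item[(a)] The system is structurally stable in $K$ in the sense of Definition \ref{SS}.
\item[(b)] There is an indefinite dual metric $(W,\rho)$ on $K$.
\item[(c)] There is one with polynomial $W$.
\end{enumerate}
One can take $\rho=0$ if and only if (a) holds and all basic sets are equilibria.
\end{theorem}

\begin{proof}
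Lemma \ref{trans} and Proposition \ref{construct} show that (a) implies (c). Clearly (c) implies (b), and (b) implies (a) by Theorem \ref{cons}.

If $\rho=0$, then $m_+=m_-$, so all classes are equilibria by Theorem \ref{inertia}. Conversely, if all basic sets are equilibria, then $f(S_tx)\to0$ along every orbit in $\Lambda$. The constant $\xi\cdot f$ then vanishes for every bounded adjoint solution, and the second claim of Proposition \ref{construct} applies.
\end{proof}

\begin{remark}[Why the dual inequality is needed]
Allowing an indefinite $M$ in \eqref{primal} would not give such a theorem. The function $f^TMf$ would decrease strictly along non-constant solutions and vanish at equilibria. This excludes every orbit from a saddle to a sink. The function $W$, in contrast, may become singular along such an orbit.
\end{remark}

\begin{remark}[Invariant sets without a trapping region]
Let $W\in C^1$ satisfy $G(W)\succ0$ on an arbitrary compact set $K$. Let $N$ be a component of $\{x\in K:W(x)\succeq0\}$ that does not meet $\partial K$. As in Theorem \ref{inertia}(i), a solution starting in $N$ satisfies $W\succ0$ for $t>0$ as long as it stays in $K$. It therefore stays in $N$. By \eqref{ident}, $W^{-1}$ is a contraction metric on the compact, connected, positively invariant set $S_1N$. So $N$ lies in the basin of one exponentially stable equilibrium \cite[Theorem 2.6]{GHM}. The invariant set, which \cite{GHM} obtains from a second computation, is here supplied by the metric itself.
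\end{remark}

\begin{remark}[Robustness]
Let $(W,\rho)$ solve \eqref{dual} on a trapping region, with $W\in C^1$. Write $G_{\tilde f}$ for the operator $G$ of another $C^2$ field $\tilde f$. The fields that point strictly inwards on $\partial K$ and satisfy
\[
G_{\tilde f}(W)+\tfrac\rho2\big(\tilde ff^T+f\tilde f^T\big)\succ0\quad\text{on }K
\]
form a $C^1$-open convex cone containing $f$. For each of them $G_{\tilde f}(W)$ is positive definite on $\tilde f^\perp$. By Remark \ref{finsler} and Theorem \ref{main}, all of them are structurally stable.
\end{remark}

\section{Approximation using RBF and Verification using CPA}\label{s:num}

From now on the data are \emph{given effectively}. This means that $f$ and $Df$ can be evaluated to any precision and that the bound $b$ is known. It also means that $K=\{g\le0\}$ is compact, for a polynomial $g$ with rational coefficients, and that $\nabla g\cdot f<0$ on $\{g=0\}$. A polynomial field with rational coefficients that points into a ball is an example.

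\subsection{The RBF approximation}

Let $\phi(x,y)=\psi_{l,k}(|x-y|)$ be a Wendland kernel with $k\ge2$ and $l=\lfloor n/2\rfloor+k+1$. Let $\cH$ be its native space of $\Sb$-valued functions on $\R^n$, as in \cite{GHM,GW}. It is norm-equivalent to the Sobolev space of order $k+(n+1)/2$, so its norm controls the $C^2$-norm.

For $x\in K$ and $|\xi|=1$, define a functional on $\cH\times\R$ by
\[
\lambda_{x,\xi}(W,\rho)=\xi^TG(W)(x)\,\xi+\rho\,(f(x)\cdot\xi)^2 .
\]
Its Riesz representer is $\big(R_{x,\xi},(f(x)\cdot\xi)^2\big)$, where
\[
R_{x,\xi}(y)=\big(\nabla_x\phi(x,y)\cdot f(x)\big)\,\xi\xi^T-\phi(x,y)\big(Df(x)^T\xi\xi^T+\xi\xi^TDf(x)\big).
\]
The norms of these representers are bounded by a constant $R$.

Collocation with inequality constraints was used for complete Lyapunov functions in \cite{GAHW}. Here the perceptron iteration \cite{Nov} is enough. Given a finite set $X\subset K$, start from $(W,\rho)=(0,0)$ and repeat the following step.
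\begin{quote}
Either confirm that $G(W)+\rho ff^T\succeq3I$ on $X$ and stop, or find $x\in X$ and $|\xi|=1$ with $\lambda_{x,\xi}(W,\rho)<4$ and add the representer of $\lambda_{x,\xi}$ to $(W,\rho)$.
\end{quote}
The gap between $3$ and $4$ allows this to be done in finite precision. The number $\rho$ stays non-negative.

\begin{lemma}[Bounds independent of the collocation points]\label{perc}
If \eqref{ode} is structurally stable in $K$, then the number of updates and the norm of the result are bounded independently of $X$.
\end{lemma}

\begin{proof}
Multiplying the polynomial in Theorem \ref{main}(c) by a cutoff function gives $p^*\in\cH\times\R$ with $\lambda_{x,\xi}(p^*)\ge1$ for all $x\in K$ and $|\xi|=1$. After $N$ updates, the iterate $p$ satisfies
\[
\langle p,p^*\rangle\ge N,\qquad \|p\|^2\le N(8+R^2).
\]
The Cauchy--Schwarz inequality gives $N\le(8+R^2)\|p^*\|^2$, and hence $\|p\|\le(8+R^2)\|p^*\|$.
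\end{proof}

\subsection{The CPA verification}

Let $0<h\le\frac14$. From a scaled standard triangulation \cite[Remark 4.11]{GHM} select a finite set $\cT=\{\T_\nu\}$ of simplices of diameter less than $h$, whose union contains $K_h$ and lies in $K_{3h}$. Their degeneracy is bounded independently of $h$. For a symmetric CPA function $P$ on $\cT$, let $w^\nu_{ij}$ be the gradient of $P_{ij}$ on $\T_\nu$. For $x\in\T_\nu$ put
\[
A_\nu(x)=\big(w^\nu_{ij}\cdot f(x)\big)_{ij}-Df(x)P(x)-P(x)Df(x)^T+\rho f(x)f(x)^T .
\]

\begin{VP}\label{VP}
\textbf{Constants:} $b$ and $h$.

\noindent\textbf{Variables:} $\rho\ge0$, the matrices $P(x_k)\in\Sb$ at the vertices, and numbers $C_\nu$, $D_\nu$.

\noindent\textbf{Constraints:} for each simplex $\T_\nu$ and each of its vertices $x_k$,
\begin{enumerate}
\item $\|P(x_k)\|\le C_\nu$ and $\big(\sum_{i,j}|w^\nu_{ij}|^2\big)^{1/2}\le D_\nu$;
\item $A_\nu(x_k)\succeq(1+hE_\nu)I$, where $E_\nu=2bC_\nu+3bD_\nu+2\rho b^2$.
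\end{enumerate}
\end{VP}

Unlike in \cite{GHM}, there is no constraint on the sign of $P$.

\begin{lemma}[CPA dual metric]\label{sound}
A feasible point of Verification Problem \ref{VP} gives an indefinite dual metric $(P,\rho)$ on $K$. Admissible constants $\beta$ and $\ell$ can be computed from it.
\end{lemma}

\begin{proof}
On $\T_\nu$, the four terms of $A_\nu$ have Lipschitz constants $bD_\nu$, $b(C_\nu+D_\nu)$, $b(C_\nu+D_\nu)$ and $2\rho b^2$. Their sum is $E_\nu$, so $A_\nu\succeq I$ on $\T_\nu$. At $x\in K$, the right derivative of $P$ along the solution equals $(w^\nu_{ij}\cdot f(x))_{ij}$ for some simplex containing $x$ \cite[Remark 4.4]{GHM}. This proves \eqref{dual}.

Take $\beta=\max_\nu\{1,C_\nu\}$. Points of $K$ at distance at most $h$ are joined by a segment in $K_h$. Hence $\ell=\max_\nu\{D_\nu,2\beta/h\}$ is a Lipschitz constant.
\end{proof}

\subsection{The method}

For $m=2,3,\dots$ put $h=2^{-m}$ and carry out the following steps.
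\begin{description}
\item[STEP I.] Choose $X\subset K$ with fill distance at most $h$ and run the iteration. If it has not stopped after $m$ updates, go to the next $m$.
\item[STEP II.] Interpolate $W$ by a CPA function $P$ on $\cT$, and take the least $C_\nu$ and $D_\nu$ allowed by Constraints 1.
\item[STEP III.] Check Constraints 2 with rigorous error bounds, precisely enough to accept whenever they hold with an additional margin $I/2$. On acceptance return $(P,\rho)$. Otherwise go to the next $m$.
\end{description}

\begin{theorem}[Termination]\label{term}
For effectively given $f$ and $K$, the method terminates if and only if \eqref{ode} is structurally stable in $K$. Its output is an indefinite dual metric.
\end{theorem}

\begin{proof}
If the method terminates, apply Lemma \ref{sound} and Theorem \ref{cons}.

Conversely, assume structural stability. By Lemma \ref{perc}, the iteration in STEP I stops for all large $m$, with $\rho$ and $\|W\|_{C^2}$ bounded independently of $m$. So $G(W)+\rho ff^T$ has a bounded derivative on $K_1$, and it is at least $3I$ on $X$. Each vertex is within $4h$ of a point of $X$, and for small $h$ the joining segment lies in $K_1$. Hence
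\[
G(W)+\rho ff^T\succeq(3-O(h))I
\]
at the vertices. There $P=W$, and $w^\nu_{ij}-\nabla W_{ij}=O(h)$ by \cite[Lemma 4.5]{GHM}. Thus $A_\nu(x_k)\succeq(3-O(h))I$ and $E_\nu=O(1)$, uniformly in $\nu$. STEP III accepts for large $m$.
\end{proof}

\section{Computation of the Phase Portrait}\label{s:port}

We write $d_H$ for the Hausdorff distance, with $d_H(\emptyset,\emptyset)=0$.

\begin{theorem}[Computation of basic sets, connections and basins]\label{portrait}
There is an algorithm that takes effectively given $f$ and $K$, in any dimension, and halts if and only if \eqref{ode} is structurally stable in $K$. In that case it determines
\begin{enumerate}
\item[(i)] the number $N$ of basic sets $C_1,\dots,C_N$, their indices, and which of them are equilibria; in particular, the exact numbers of exponentially stable equilibria and periodic orbits;
\item[(ii)] all pairs $i\ne j$ for which there is a connection from $C_i$ to $C_j$;
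\item[(iii)] constants $\delta_1,L_1>0$ with the following property. For each rational $0<\delta\le\delta_1$, one can compute from a graph with $O(\delta^{-n})$ vertices finite sets $V_i$ and $U_i$ such that
\[
d_H(V_i,C_i)\le L_1\delta,\qquad d_H\big(U_i,\cA(C_i)\big)\le L_1\delta,\qquad
d_H\Big(\bigcup_{j\ne i}U_j,\ K\setminus\cA(C_i)\Big)\le L_1\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Run the method of Section \ref{s:num}. If it terminates, call its output $(W,\rho)$ and compute $L$ and $\delta_0$ from \eqref{const}.

We have $\nabla g\cdot f<0$ near $\partial K$, with a bound that can be computed. So we can also compute $r_1,c_1>0$ with the following property: a solution starting at distance $r\le r_1$ from $K$ enters $K$ within distance $c_1r$ of its starting point. Choose $\delta_1$ and $L_1$ with
\[
10L\delta_1\le\delta_0,\qquad L(L+1)\delta_1\le r_1,\qquad L_1\ge(1+c_1)L(L+1).
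\]

\emph{The graph.} For $\delta\le\delta_1$, choose $V\subset K$ with $O(\delta^{-n})$ points and fill distance at most $\delta/(4+4a)$. For $p,q\in V$ approximate $\min_{1\le t\le2}|S_tp-q|$ by validated integration. Insert an edge $p\to q$ whenever this number is at most $\delta/2$, and never when it exceeds $\delta$. Then every path is a $\delta$-chain. Conversely, replacing the points of a $\delta/4$-chain by nearest vertices gives a path, because each jump grows by at most $\delta/4$.

\emph{The basic sets.} Let $V_0$ be the set of vertices that lie on cycles. A vertex nearest to a point of $\cR$ belongs to $V_0$. Conversely, let $p\in V_0$. Repeat a cycle through $p$ forever and apply Lemma \ref{shadow}. The shadowing solution enters $K$ and returns to within $L\delta$ of $p$ at arbitrarily late times. Its $\omega$-limit set lies in $\cR$, so $p$ is within $L\delta$ of $\cR$.

Let $V_i$ be the set of points of $V_0$ within $L\delta$ of $C_i$. Then $d_H(V_i,C_i)\le L\delta$. By Corollary \ref{conn}, different sets $V_i$ are more than $8L\delta$ apart. Since $C_i$ is connected, any two points of $V_i$ are linked in $V_i$ by steps of length at most $3L\delta$. We therefore find $N$ and the sets $V_i$ by clustering $V_0$ at the threshold $5L\delta$.

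\emph{The indices.} The matrices $W_\pm$ are invertible on $C_i$ and have a known modulus of continuity. Decrease $\delta$ until their eigenvalues at a point of $V_i$ exceed, in absolute value, the possible variation over the distance $L\delta$. This happens for small $\delta$, and it determines $m_\pm$ on $C_i$. Theorems \ref{inertia} and \ref{cons} now give (i).

\emph{The connections.} A connection from $C_i$ to $C_j$ gives a $\delta/4$-chain, and hence a path, from $V_i$ to $V_j$. Conversely, take a path from $p\in V_i$ to $q\in V_j$. Choose $x\in C_i$ and $y\in C_j$ within $L\delta$ of $p$ and $q$. Put $S_{-1}x$ in front of the path and replace its last point by $y$. The result is an $(L+1)\delta$-chain from $C_i$ to $C_j$, so Corollary \ref{conn} gives a connection. Thus (ii) is decided by a search in the graph.

\emph{The basins.} Let $U_i$ be the set of vertices from which a path leads to $V_i$. Every $x\in\cA(C_i)$ starts a $\delta/4$-chain that ends in $C_i$, so a vertex nearest to $x$ belongs to $U_i$.

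Conversely, let $p\in U_i$. Replace the last point of its path by a nearest point of $C_i$, and continue along the true orbit. This is an $(L+1)\delta$-chain with finitely many non-zero jumps. Lemma \ref{shadow} gives a point within $L(L+1)\delta$ of $p$ whose solution converges to $C_i$. Following it until it enters $K$, we obtain a point of $\cA(C_i)$ within $L_1\delta$ of $p$.

This proves the second estimate in (iii). The third follows because the sets $\cA(C_j)$ partition $K$.
\end{proof}

\begin{remark}[Certified subsets of a basin]
Suppose that a vertex nearest to $x\in K$ lies in no $U_j$ with $j\ne i$. Then the proof shows that $x\in\cA(C_i)$. This test certifies every point of $\cA(C_i)$ at distance greater than $(L_1+1)\delta$ from $K\setminus\cA(C_i)$. We thus know both a subset of the basin and how much of the basin can have been missed.
\end{remark}

\section{Examples}\label{s:examples}

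Both examples can be checked by hand.

\subsection{Coupled Bistable Units}

Consider
\[
\dot x_i=x_i-x_i^3+\gamma_i(x),\qquad i=1,\dots,n,
\]
with any $C^2$ coupling that satisfies $|\gamma_i|\le\frac14$ and $\|D\gamma\|\le\frac14$. The ball $K$ of radius $2\sqrt n$ is a trapping region, since $x\cdot f\le4n-16n+n/2$ on its boundary.

Put $s_i=x_i^2$ and $W=\operatorname{diag}(3s_i-1)$. Then
\[
G(W)=\operatorname{diag}\big(12s_i^2-6s_i+2+6x_i\gamma_i\big)-D\gamma\,W-W\,D\gamma^T .
\]
We have $|6x_i\gamma_i|\le\frac34(1+s_i)$ and $D\gamma\,W+W\,D\gamma^T\preceq\frac14(I+W^2)$. Therefore
\[
G(W)\succeq\tfrac14\operatorname{diag}\big(39s_i^2-21s_i+3\big)\succ0,
\]
and a multiple of $W$ solves \eqref{dual} with $\rho=0$.

So all these systems are Morse--Smale in $K$ without periodic orbits. Each has exactly $2^n$ stable equilibria in $K$, one in every component of $\{x\in K:|x_i|>1/\sqrt3\text{ for all }i\}$, and each component lies in the corresponding basin. One quadratic matrix proves this for all admissible couplings, with a bound on the coupling that does not depend on $n$.

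\subsection{A Source and a Limit Cycle}

Let $J$ be the rotation of $\R^2$ by $\pi/2$, let $s=|x|^2$, and consider $\dot x=(1-s)x+Jx$ on $K=\{s\le2\}$. For $W=(2s-1)I$ we find
\[
G(W)=2(1-s)I+4(2s-1)xx^T .
\]
At the origin this equals $2I$. Elsewhere $f^\perp$ is spanned by $\xi=e_r-(1-s)e_\varphi$, where $e_r$ and $e_\varphi$ are the radial and angular unit vectors. On $K$,
\[
\xi^TG(W)\xi=4-12s+14s^2-2s^3\ge4-12s+10s^2>0 .
\]
By Remark \ref{finsler}, a multiple of $W$ solves \eqref{dual} for some $\rho>0$. The matrix $W_+$ is negative definite at the source and positive definite on the stable limit cycle $s=1$, as Theorem \ref{inertia} requires.

\section{Conclusion}

A contraction metric certifies a single attractor. Its inverse, allowed to change sign, certifies a structurally stable phase portrait, and every such portrait in a trapping region has a certificate of this kind. The certificate solves a convex problem, which the RBF--CPA strategy of \cite{GHM} can solve and verify without knowing any attractor or basin. It then provides invariant sets, the exact connection graph, and error bounds for all basins.

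The method does not stop on systems that fail to be structurally stable, and we give no a priori bound on its running time. The constants \eqref{const} are explicit but crude, and we have not tested the method numerically. Sharper constants, and a way to distinguish periodic orbits of saddle type from chaotic basic sets using the certificate, are natural next steps.

\begin{small}
\begin{thebibliography}{99}
\bibitem{Bron} I.~U. Bronshtein, \emph{Nonautonomous dynamical systems} (in Russian), Shtiintsa, Kishinev, 1984.
\bibitem{Conley} C.~Conley, \emph{Isolated invariant sets and the Morse index}, CBMS Regional Conf. Ser. Math. 38, Amer. Math. Soc., 1978.
\bibitem{Coppel} W.~A. Coppel, \emph{Dichotomies in stability theory}, Lecture Notes in Math. 629, Springer, 1978.
\bibitem{DMS} S.~Demko, W.~F. Moss and P.~W. Smith, \emph{Decay rates for inverses of band matrices}, Math. Comp. \textbf{43} (1984), 491--499.
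\bibitem{FH} T.~Fisher and B.~Hasselblatt, \emph{Hyperbolic flows}, European Math. Soc., 2019.
\bibitem{FS} F.~Forni and R.~Sepulchre, \emph{Differential dissipativity theory for dominance analysis}, IEEE Trans. Automat. Control \textbf{64} (2019), 2340--2351.
\bibitem{FrS} J.~E. Franke and J.~F. Selgrade, \emph{Hyperbolicity and chain recurrence}, J. Differential Equations \textbf{26} (1977), 27--36.
\bibitem{GAHW} P.~Giesl, C.~Arg\'aez, S.~Hafstein and H.~Wendland, \emph{Minimization with differential inequality constraints applied to complete Lyapunov functions}, Math. Comp. \textbf{90} (2021), 2137--2160.
\bibitem{GHM} P.~Giesl, S.~Hafstein and I.~Mehrabinezhad, \emph{Computation and verification of contraction metrics for exponentially stable equilibria}, arXiv:1909.10334 (2019).
\bibitem{GHM2} P.~Giesl, S.~Hafstein and I.~Mehrabinezhad, \emph{Computation and verification of contraction metrics for periodic orbits}, J. Math. Anal. Appl. \textbf{503} (2021), 125309.
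\bibitem{GW} P.~Giesl and H.~Wendland, \emph{Kernel-based discretization for solving matrix-valued PDEs}, SIAM J. Numer. Anal. \textbf{56} (2018), 3386--3406.
\bibitem{GZ} D.~S. Gra\c ca and N.~Zhong, \emph{Robust non-computability of dynamical systems and computability of robust dynamical systems}, arXiv:2305.14448 (2023).
\bibitem{Hay} S.~Hayashi, \emph{Connecting invariant manifolds and the solution of the $C^1$ stability and $\Omega$-stability conjectures for flows}, Ann. of Math. \textbf{145} (1997), 81--137.
\bibitem{Hurley} M.~Hurley, \emph{Chain recurrence, semiflows, and gradients}, J. Dynam. Differential Equations \textbf{7} (1995), 437--456.
\bibitem{KMV} W.~D. Kalies, K.~Mischaikow and R.~C.~A.~M. VanderVorst, \emph{An algorithmic approach to chain recurrence}, Found. Comput. Math. \textbf{5} (2005), 409--449.
\bibitem{Korda} M.~Korda, \emph{Lyapunov stability of polynomial vector fields is undecidable}, arXiv:2609.22058 (2026).
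\bibitem{Lew} J.~Lewowicz, \emph{Lyapunov functions and topological stability}, J. Differential Equations \textbf{38} (1980), 192--209.
\bibitem{MS} I.~R. Manchester and J.-J.~E. Slotine, \emph{Transverse contraction criteria for existence, stability, and robustness of a limit cycle}, Systems Control Lett. \textbf{63} (2014), 32--38.
\bibitem{Mane} R.~Ma\~n\'e, \emph{Characterizations of AS diffeomorphisms}, Geometry and Topology, Lecture Notes in Math. 597, Springer, 1977, 389--394.
\bibitem{MSK} Yu.~A. Mitropolsky, A.~M. Samoilenko and V.~L. Kulik, \emph{Dichotomies and stability in nonautonomous linear systems}, Taylor \& Francis, 2003.
\bibitem{Nov} A.~B.~J. Novikoff, \emph{On convergence proofs on perceptrons}, Proc. Sympos. Math. Theory of Automata, 1962, 615--622.
\bibitem{Osi} G.~Osipenko, \emph{Dynamical systems, graphs, and algorithms}, Lecture Notes in Math. 1889, Springer, 2007.
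\bibitem{OS} A.~Ostrowski and H.~Schneider, \emph{Some theorems on the inertia of general matrices}, J. Math. Anal. Appl. \textbf{4} (1962), 72--84.
\bibitem{PPT} K.~J. Palmer, S.~Yu. Pilyugin and S.~B. Tikhomirov, \emph{Lipschitz shadowing and structural stability of flows}, J. Differential Equations \textbf{252} (2012), 1723--1747.
\bibitem{Pil} S.~Yu. Pilyugin, \emph{Shadowing in structurally stable flows}, J. Differential Equations \textbf{140} (1997), 238--265.
\bibitem{Rob} C.~Robinson, \emph{Structural stability of vector fields}, Ann. of Math. \textbf{99} (1974), 154--175.
\bibitem{SLL} I.~O. Shevchenko, J.~Liu and X.~Liu, \emph{Global asymptotic stability of homogeneous polynomial vector fields is undecidable}, arXiv:2610.12434 (2026).
\end{thebibliography}
\end{small}

\end{document}
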